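\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\map}{\theta_{MAP}}

\title{Chilled Posteriors at Zero Temperature:\\ A Short Proof from a Single Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chilling approximates a posterior distribution by lowering its temperature and dilating the result about its own mean. H\'eas, C\'erou and Rousset proved that the chilled posterior converges to the Laplace approximation, in distribution and in all moments, when the energy grows at least quadratically and has bounded third derivatives. They first treat a law centered at the minimizer, and then transfer weak convergence and moments to the moving center by two further arguments. We show that neither transfer is needed. Once a free shift is placed inside the density, a single application of dominated convergence both locates the mean and identifies the limit. The proof takes a few lines, uses no third derivative, and applies to all Borel test functions of polynomial growth.
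\end{abstract}

\section{Introduction}

This note concerns a basic question in Bayesian uncertainty quantification. Suppose that a parameter has been estimated by minimizing an energy $U$, which gives the maximum a posteriori (MAP) estimate, and that one wants to describe the fluctuations around it. The Laplace approximation does so through the inverse Hessian of $U$, which is hard to compute in high dimension. H\'eas, C\'erou and Rousset~\cite{HCR} proposed to sample instead the law proportional to $e^{-U/\zeta}$ at a small temperature $\zeta$, and to dilate it by $\zeta^{-1/2}$ about its mean. Their main theorem~\cite[Proposition~3.1]{HCR} states that this \emph{chilled} posterior tends to the Laplace approximation as $\zeta\to0$, together with all its moments.

\medskip
When the dilation is centered at the MAP, such limits belong to the classical Laplace method~\cite{Hwang,Wong}. Athreya and Hwang~\cite{AH} obtain weak convergence of rescaled Gibbs measures by dominated convergence, and Bras~\cite{Bras} applies their theorem to degenerate minima. Convergence in total variation is proved in~\cite{Miller}, and a rate in Hellinger distance in~\cite{SSW}. The closeness of the posterior mean to the mode is a standard part of Bernstein--von Mises theory~\cite{BY,vdV}, with finite-sample bounds in~\cite{SP} and recent results for tempered posteriors in~\cite{RAR}. For the chilled posterior itself, the only proof that we know is the one in~\cite{HCR}. It establishes the MAP-centered limit, moves the center by a Slutsky argument, and then expands each moment around its MAP-centered counterpart.

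\medskip
Our idea is to treat the center as a \emph{free parameter of the density} before any limit is taken. The MAP-centered law and the chilled posterior are then two members of one family, indexed by a scale $\eps$ and a shift $a$. The limit of the whole family as $(\eps,a)\to(0,0)$ is no harder to compute than its limit along $a=0$, and nothing remains to be transferred afterwards.

\medskip
The contribution is this reduction; the tools are not new. The rescaling and the Gaussian majorant are those of~\cite{AH,HCR}, and the mean is found by testing against the coordinates, as in~\cite{HCR}. It is well known that second-order regularity suffices for the leading term in Laplace's method~\cite[Section~IX.5]{Wong}. Letting a local parameter converge jointly with the scale is a familiar device in local asymptotic normality~\cite[Chapter~7]{vdV}.

\medskip
Section~\ref{sec:frame} recalls the definitions and the theorem to be proved. Section~\ref{sec:main} contains the whole proof, compares it with earlier arguments, and draws a consequence. The appendix gives a quantitative variant, which the proof does not use.

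\section{Framework and Objective}\label{sec:frame}

\subsection{The chilled posterior}

We write $\|\cdot\|$ for the Euclidean norm and $\nu(f)=\int f\,d\nu$. Consider a posterior $\mu(d\theta)\propto e^{-U(\theta)}d\theta$, where $U:\R^n\to\R$ is a Borel function. We assume throughout that, for some point $\map$ and some positive definite matrix $Q$,
\begin{equation}\label{eq:growth}
U(\theta)-U(\map)\ \ge\ (\theta-\map)^\top Q\,(\theta-\map),\qquad \theta\in\R^n .
\end{equation}
For $\zeta\in(0,1]$, define the low-temperature law and its mean by
\begin{equation}\label{eq:pi}
\pi_\zeta(d\theta)\propto e^{-U(\theta)/\zeta}\,d\theta,\qquad
\hat\theta_\zeta=\int\theta\,\pi_\zeta(d\theta).
\end{equation}
The chilled posterior is the law of $\hat\theta_\zeta+\zeta^{-1/2}(\tilde\vartheta-\hat\theta_\zeta)$ when $\tilde\vartheta\sim\pi_\zeta$, that is,
\begin{equation}\label{eq:mu}
\mu_\zeta(d\theta)\propto
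\exp\Big(-\zeta^{-1}U\big(\hat\theta_\zeta+\zeta^{1/2}(\theta-\hat\theta_\zeta)\big)\Big)\,d\theta .
\end{equation}
By~\eqref{eq:growth}, every unnormalized density built from $U$ in this note is positive and has a Gaussian majorant. Hence it can be normalized, and all its moments are finite.

\subsection{The objective: a Gaussian limit with all its moments}\label{sec:obj}

Proposition~3.1 of~\cite{HCR} assumes~\eqref{eq:growth}, and that $U\in\mathcal C^3(\R^n)$ has bounded third derivatives. Let $H$ be the Hessian of $U$ at $\map$, and let
\[
\mu_0=\mathcal N(\map,H^{-1})
\]
be the Laplace approximation. The conclusion is that, as $\zeta\to0$,
\begin{equation}\label{eq:goal}
\mu_\zeta\to\mu_0\ \text{ in distribution},\qquad
\int|\theta|^{p}\,\mu_\zeta(d\theta)\to\int|\theta|^{p}\,\mu_0(d\theta)
\quad\text{for all }p\in\mathbb N^n,
\end{equation}
where $|\theta|^{p}=\prod_j|\theta_j|^{p_j}$.

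We shall replace the smoothness assumption by the weaker requirement that, for some symmetric matrix $H$,
\begin{equation}\label{eq:taylor}
U(\map+x)=U(\map)+\tfrac12\,x^\top Hx+o(\|x\|^2),\qquad x\to0 .
\end{equation}
Since $\map$ minimizes $U$, this is Taylor's formula, with $H$ the Hessian, whenever $U$ is twice differentiable at that point.

\section{Shifted Distributions and the Laplace Limit}\label{sec:main}

\subsection{Shifting: one family for both centerings}

The following proposition contains the theorem of Section~\ref{sec:obj}: take $f$ bounded and continuous for the first claim in~\eqref{eq:goal}, and $f(\theta)=|\theta|^p$ for the second.

\begin{proposition}\label{prop:main}
Assume~\eqref{eq:growth} and~\eqref{eq:taylor}. Then $H$ is positive definite, and
\[
\lim_{\zeta\to0}\mu_\zeta(f)=\mu_0(f)
\]
for every Borel function $f:\R^n\to\R$ of at most polynomial growth.
\end{proposition}

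\begin{proof}
The definitions commute with translations and are unaffected by adding a constant to $U$. We may therefore take $\map=0$ and $U(0)=0$, so that $U(x)\ge\lambda\|x\|^2$ for some $\lambda>0$. For $\eps>0$ and $a\in\R^n$, define a probability measure by
\[
\rho_{\eps,a}(d\theta)\propto e^{-V_{\eps,a}(\theta)}\,d\theta,\qquad
V_{\eps,a}(\theta)=\eps^{-2}\,U\big(\eps(\theta+a)\big).
\]
For each $\theta$, \eqref{eq:taylor} gives $V_{\eps,a}(\theta)\to\frac12\theta^\top H\theta$ as $(\eps,a)\to(0,0)$. Moreover, for $\|a\|\le1$,
\begin{equation}\label{eq:lower}
V_{\eps,a}(\theta)\ \ge\ \lambda\|\theta+a\|^2\ \ge\ \tfrac{\lambda}{2}\|\theta\|^2-\lambda .
\end{equation}
In the limit, the first inequality gives $\frac12\theta^\top H\theta\ge\lambda\|\theta\|^2$, so $H$ is positive definite. By~\eqref{eq:lower} and dominated convergence, for every $f$ as in the statement,
\begin{equation}\label{eq:key}
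\rho_{\eps,a}(f)=\frac{\int f\,e^{-V_{\eps,a}}\,d\theta}{\int e^{-V_{\eps,a}}\,d\theta}
\ \longrightarrow\ \mu_0(f)\qquad\text{as }(\eps,a)\to(0,0).
\end{equation}

Now let $\eps=\zeta^{1/2}$. The law $\rho_{\eps,0}$ is the image of $\pi_\zeta$ under $\theta\mapsto\theta/\eps$, so its mean is $\hat\theta_\zeta/\eps$. By~\eqref{eq:key} applied to the coordinates, $\hat\theta_\zeta/\eps\to0$. But definition~\eqref{eq:mu} says exactly that
\begin{equation}\label{eq:member}
\mu_\zeta=\rho_{\eps,a}\qquad\text{with}\qquad a=(1-\eps)\,\hat\theta_\zeta/\eps .
\end{equation}
This shift tends to $0$, so~\eqref{eq:key} gives $\mu_\zeta(f)\to\mu_0(f)$.
\end{proof}

\subsection{Comparison: the steps that disappear}

The proof in~\cite{HCR} has five steps:
\begin{enumerate}
\item a Taylor--Lagrange expansion with a uniform bound on the cubic remainder;
\item dominated convergence for an auxiliary variable centered at the MAP;
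\item convergence to zero of the mean of that variable;
\item transfer of weak convergence to the chilled variable, by a Slutsky argument;
\item transfer of moments, by expanding each one into a main term and a sum of cross terms that are shown to vanish.
\end{enumerate}
We keep steps 2 and 3. Step 1 is replaced by~\eqref{eq:taylor}, which removes the hypothesis on third derivatives. Steps 4 and 5 have no counterpart, and their removal costs only the second inequality in~\eqref{eq:lower}, that is, $\|\theta\|^2\le2\|\theta+a\|^2+2$.

The reason is that translating a random variable moves the argument of the test function. One must then compare $f(\theta-a)$ with $f(\theta)$, which calls for regularity of $f$ and, if $f$ is unbounded, for a further estimate. In~\eqref{eq:key} the test function never moves. Indicators, bounded continuous functions and moments are therefore all treated at once.

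Quoting the general theorems on rescaled Gibbs measures would not avoid these transfers. The theorem of Athreya and Hwang, as stated in~\cite[Theorem~3]{Bras}, gives weak convergence of $\rho_{\eps,0}$, so steps 3--5 would remain, along with a uniform integrability argument. Theorem~4 of~\cite{Miller} allows a moving center, but requires the expansion of the energy at that center to have no linear term. This fails in general at $\hat\theta_\zeta$.

\begin{remark}
The weaker hypothesis is relevant to the meteorological model of~\cite[Section~5]{HCR}. There $U$ is the quadratic form of a Gaussian prior plus a sum of squared residuals. With cubic spline interpolation in the residuals, $U$ is $\mathcal C^2$ but in general not $\mathcal C^3$. Suppose that the quadratic form is positive definite, and that $U$ has a unique global minimizer, with positive definite Hessian. Then $(U(\theta)-U(\map))/\|\theta-\map\|^2$ is continuous and positive away from $\map$, and has a positive lower limit both at $\map$ and at infinity. Thus~\eqref{eq:growth} holds and Proposition~\ref{prop:main} applies.
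\end{remark}

\subsection{A consequence: the admissible centers}

In practice the mean $\hat\theta_\zeta$ is known only approximately. The same family shows which errors can be tolerated. The sufficient condition below is the analogue of the usual freedom of centering in the Bernstein--von Mises theorem~\cite[Chapter~10]{vdV}.

\begin{lemma}\label{lem:center}
Assume~\eqref{eq:growth} and~\eqref{eq:taylor}. Let $\mu_\zeta^c$ be given by~\eqref{eq:mu} with an arbitrary point $c_\zeta\in\R^n$ in place of $\hat\theta_\zeta$. Then $\mu_\zeta^c\to\mu_0$ in distribution if and only if $c_\zeta-\map=o(\zeta^{1/2})$. In that case, which includes $c_\zeta=\hat\theta_\zeta$, the convergence also holds in total variation and in all moments.
\end{lemma}

\begin{proof}
With the normalization above, $\mu_\zeta^c=\rho_{\eps,a}$, where $\eps=\zeta^{1/2}$ and $a=(1-\eps)c_\zeta/\eps$. The condition on $c_\zeta$ means that $a\to0$. If it holds, \eqref{eq:key} gives convergence in distribution and in moments. The normalized densities also converge pointwise, and for small $\zeta$ they have a common Gaussian majorant by~\eqref{eq:lower}. Hence they converge in $L^1$.

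Conversely, suppose that $\rho_{\eps,a}\to\mu_0$ in distribution. The characteristic function of $\rho_{\eps,a}$ is $e^{-it^\top a}$ times that of $\rho_{\eps,0}$. Both tend to that of $\mu_0$, which never vanishes, so $e^{-it^\top a}\to1$ for every $t\in\R^n$. Integrating in $t$ against the standard Gaussian law gives $e^{-\|a\|^2/2}\to1$, that is, $a\to0$.
\end{proof}

\section{Conclusions}

The zero-temperature theorem for chilled posteriors follows from the single limit~\eqref{eq:key}, read first at $a=0$ to locate the mean and then at the shift~\eqref{eq:member}. Besides quadratic growth, it requires only a second-order expansion of the energy at one point. Like the original theorem, the result is for a fixed dimension. It does not address the questions raised in~\cite{HCR} about the accuracy of chilling for a non-Gaussian posterior, or about the speed of the samplers.

\appendix
\section{A Rate of Convergence}

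Under the original hypotheses of~\cite{HCR}, the mean value theorem can replace dominated convergence, and the same argument then gives a rate. The order $\zeta^{1/2}$ agrees with the one known for the MAP-centered law in Hellinger distance~\cite[Theorem~2]{SSW}.

\begin{proposition}
Assume~\eqref{eq:growth}, and that $U\in\mathcal C^3(\R^n)$ has bounded third derivatives. Fix $k\ge0$. Then, as $\zeta\to0$,
\[
\hat\theta_\zeta-\map=O(\zeta),\qquad \mu_\zeta(f)-\mu_0(f)=O(\zeta^{1/2}),
\]
uniformly over Borel functions with $|f(\theta)|\le(1+\|\theta\|)^k$.
\end{proposition}

\begin{proof}
Keep the normalization and notation of the proof of Proposition~\ref{prop:main}, and put $q(\theta)=\frac12\theta^\top H\theta$. The letter $C$ denotes constants depending only on $U$ and $\lambda$. Taylor's formula gives $|U(x)-q(x)|\le C\|x\|^3$. Hence, for $\|a\|\le1$,
\[
|V_{\eps,a}(\theta)-q(\theta)|
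\le C\eps\|\theta+a\|^3+|q(\theta+a)-q(\theta)|
\le C(\eps+\|a\|)(1+\|\theta\|)^3 .
\]
Both $V_{\eps,a}(\theta)$ and $q(\theta)$ are at least $\frac\lambda2\|\theta\|^2-\lambda$. The standard inequality $|e^{-u}-e^{-v}|\le|u-v|\,e^{-\min(u,v)}$ therefore yields
\[
\big|e^{-V_{\eps,a}(\theta)}-e^{-q(\theta)}\big|
\le C(\eps+\|a\|)(1+\|\theta\|)^3e^{-\lambda\|\theta\|^2/2}.
\]
So the numerator and the denominator in~\eqref{eq:key} differ from their limits by $O(\eps+\|a\|)$, uniformly in $f$. The limiting numerator is bounded uniformly in $f$, and the limiting denominator is positive. Thus
\[
\rho_{\eps,a}(f)-\mu_0(f)=O(\eps+\|a\|)\qquad\text{as }(\eps,a)\to(0,0),
\]
for each fixed $k$. Let $\eps=\zeta^{1/2}$. Taking $a=0$ and $f$ a coordinate gives $\hat\theta_\zeta/\eps=O(\eps)$, which is the first claim. The shift in~\eqref{eq:member} is then $O(\eps)$, which gives the second.
\end{proof}

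\end{document}
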